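\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem*{theoremMain}{Theorem~\ref{thm:main}}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Relu}{\operatorname{ReLU}}
\newcommand{\uF}{\underline{F}}

\begin{document}

\title[Bounded decision regions of ReLU neural networks]{On concave minorants and the bounded decision regions of ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a ReLU neural network $F:\R^n\to\R$ with one hidden layer, of dimension $n+1$. A theorem of Grigsby--Lindsey says that, at a transversal threshold $t$, each of the decision regions $F^{-1}((-\infty,t))$ and $F^{-1}((t,\infty))$ has at most one bounded connected component. We give a short proof that uses no polyhedral complexes, transversality, or compactness. Removing the activation function from the neurons with positive output weight produces a concave function $\uF\le F$, and we show that every bounded component of $F^{-1}((t,\infty))$ is equal to the convex set $\uF^{-1}((t,\infty))$. The argument applies to all parameters and all thresholds.
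\end{abstract}

\maketitle

\section{Introduction}

A neural network used as a classifier divides its input space into regions, one for each label. Training moves these regions, but only within limits fixed in advance by the dimensions of the layers. This leads to a basic question about \emph{topological expressiveness} (cf.\ \cite{BS,GL}): \emph{which shapes can a given architecture cut out?} If a class consists of two separate clusters, for example, we would like to know how many neurons it takes to enclose each of them.

We consider binary classification, in which a network $F:\R^n\to\R$ and a threshold $t\in\R$ determine two \emph{decision regions}:
\begin{align*}
N_F(t)&:=F^{-1}((-\infty,t)),\\
Y_F(t)&:=F^{-1}((t,\infty)).
\end{align*}

Work of Beise--Cruz--Schr\"oder \cite{BCS}, Hanin--Sellke \cite{HS}, and Johnson \cite{J} shows that a ReLU network whose hidden layers have dimension at most $n$ has no nonempty bounded decision region. One hidden layer of dimension $n+1$ is enough to produce such a region. Grigsby--Lindsey \cite[Thm.~6]{GL} proved that it is not enough to produce two bounded components of the same region. Their statement assumes that $t$ is \emph{transversal}, a condition that excludes finitely many thresholds. For related results on connectivity and on Betti numbers, see \cite{NMH,GLM,EG}.

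Our purpose is to give a simpler proof of the Grigsby--Lindsey theorem. It yields the following stronger statement.

\begin{theorem}\label{thm:main}
Let $n\ge1$, let $F:\R^n\to\R^{n+1}\to\R$ be a ReLU neural network with arbitrary weights and biases, and let $t\in\R$. Each of $Y_F(t)$ and $N_F(t)$ has at most one bounded connected component, and such a component is convex.
\end{theorem}

The only earlier proof of the component count that we know of is the one in \cite{GL}. It works in the $1$--skeleton of the polyhedral complex associated to $F$, with edges oriented by the growth of $F$. The extreme value theorem and linear programming place a vertex in each bounded component, and transversality is used to show that the edges crossing the boundary of the component all point the same way. An analysis of arrangements of $n+1$ hyperplanes shows that any two vertices are adjacent, so two bounded components would force an edge to carry both orientations. Degenerate layer maps are handled separately, using the theorem on networks of width $n$.

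We use none of these steps. Instead of comparing two components, we write down one convex set and show that any bounded component equals it. The point is that \emph{a neuron with positive output weight cannot be inactive anywhere on a bounded component of $Y_F(t)$}. Where it is inactive, its contribution to $F$ is already as small as possible, and the remaining $n$ neurons are too few to block every ray to infinity.

The closest precedent for this step is in the work on width $n$. There, an inactive neuron yields a ray along which the output of its layer is constant; see \cite{HS} and the ReLU case of the main theorem of \cite{BCS}. To reach width $n+1$ we ask only that $F$ not fall below its initial value along the ray, and we use the sign of an output weight to discard one constraint. Splitting a network into convex and concave parts according to the signs of its weights is standard (cf.\ \cite{ZNL}), as is replacing one of the parts by an affine-linear bound (cf.\ \cite{YR}).

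Section~\ref{sec:minorant} fixes notation and introduces the concave function whose superlevel set is the convex set we need. In Section~\ref{sec:rays} we prove Theorem~\ref{thm:main} and check that it is sharp. No result from the papers above is assumed.

\section{Neurons and concave minorants}\label{sec:minorant}

Write $\Relu(y):=\max\{0,y\}$. This function is nonnegative, nondecreasing, and convex.

\begin{definition}\label{def:network}
A \emph{ReLU neural network} $F:\R^n\to\R^m\to\R$ is a function
\[
F(x)=c+\sum_{j=1}^{m}a_j\Relu(\ell_j(x)),\qquad \ell_j(x)=W_j\cdot x+b_j,
\]
together with the parameters $W_j\in\R^n$ and $a_j,b_j,c\in\R$. Its \emph{concave minorant} is
\[
\uF(x):=c+\sum_{j:\,a_j>0}a_j\ell_j(x)+\sum_{j:\,a_j\le0}a_j\Relu(\ell_j(x)).
\]
\end{definition}

We call $a_j$ the \emph{output weight} of the $j^{\text{th}}$ neuron, and we say that this neuron is \emph{inactive} at $x$ if $\ell_j(x)\le0$.

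The function $\uF$ is concave because each of its terms is affine-linear or a nonpositive multiple of a convex function. It satisfies $\uF\le F$ because $y\le\Relu(y)$.

\section{Escaping rays and bounded connected components}\label{sec:rays}

We restate the theorem in a form that identifies the component. Since $N_F(t)=Y_{-F}(-t)$, and $-F$ is a network of the same architecture, it suffices to treat $Y_F(t)$.

\begin{theoremMain}
Let $F:\R^n\to\R^{n+1}\to\R$ be a ReLU neural network and let $t\in\R$. Every bounded connected component of $Y_F(t)$ is equal to the convex set
\[
K:=\{x\in\R^n \mid \uF(x)>t\}.
\]
\end{theoremMain}

We need one familiar fact from linear algebra (cf.\ \cite[Lem.~1]{BCS}).

\begin{lemma}\label{lem:direction}
For any $u_1,\dots,u_n\in\R^n$ there is a nonzero $v\in\R^n$ with $u_j\cdot v\ge0$ for all $j$.
\end{lemma}

\begin{proof}
If the $u_j$ form a basis, solve the equations $u_j\cdot v=1$. Otherwise, take a nonzero $v$ orthogonal to their span.
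\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\uF$ is concave and $\uF\le F$, the set $K$ is a convex subset of $Y_F(t)$. Let $S$ be a bounded connected component of $Y_F(t)$, and let $p\in S$.

Suppose that $a_i>0$ and $\ell_i(p)\le0$ for some $i$. By Lemma~\ref{lem:direction} there is a nonzero $v$ with $a_jW_j\cdot v\ge0$ for the $n$ indices $j\ne i$. Then for every $j$ and every $s\ge0$,
\[
a_j\Relu\bigl(\ell_j(p)+s\,W_j\cdot v\bigr)\ \ge\ a_j\Relu\bigl(\ell_j(p)\bigr).
\]
For $j\ne i$ this holds because $\Relu$ is nondecreasing and $a_j$, $W_j\cdot v$ do not have opposite signs. For $j=i$ it holds because the left side is nonnegative and the right side is $0$. Summing over $j$ gives $F(p+sv)\ge F(p)>t$. The ray $\{p+sv\mid s\ge0\}$ therefore lies in $Y_F(t)$, and hence in $S$. This is impossible, as $S$ is bounded.

Thus $\ell_i(p)>0$ whenever $a_i>0$, and so $\uF(p)=F(p)>t$. This shows that $S\subseteq K\subseteq Y_F(t)$. Since $K$ is connected and $S$ is a component of $Y_F(t)$, we conclude that $S=K$.
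\end{proof}

\begin{remark}
The theorem is sharp for every $n\ge 1$. Put $\ell_j(x)=x_j$ for $1\le j\le n$ and $\ell_{n+1}(x)=1-x_1-\dots-x_n$. These functions sum to $1$, so
\[
d(x):=-1+\sum_{j=1}^{n+1}\Relu(\ell_j(x))=\sum_{j=1}^{n+1}\Relu(-\ell_j(x)).
\]
The function $d$ is nonnegative, and it vanishes at $0$ and at $e_1=(1,0,\dots,0)$. Its sublevel sets are bounded, since $-d(x)\le x_j\le d(x)+1$. Hence $N_d(t)$ is nonempty and bounded for $t>0$, so one bounded component does occur (cf.\ \cite{J}).

One more neuron allows two. The network $F:\R^n\to\R^{n+2}\to\R$ given by
\begin{align*}
F(x)&:=1-2\Relu(x_1)+2\Relu(2x_1-1)-3d(x)\\
&\phantom{:}=|2\Relu(x_1)-1|-3d(x)
\end{align*}
satisfies $F\le3-d$, because $\Relu(x_1)\le d(x)+1$. So $Y_F(t)$ is bounded. For $0<t<1$ it contains $0$ and $e_1$, where $F=1$, but it misses the hyperplane $x_1=1/2$, where $F\le0$. It therefore has at least two bounded components.
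\end{remark}

\end{document}
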